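\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}

\title{A Direct Construction of Bayesian Nonparametric\\ Exponential Family Conjugate Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A conjugate prior reduces Bayesian inference to an update of parameters. Finn and Kulis proposed two theorems carrying this property from exponential families to completely random measures. The first constructs a process whose L\'evy measure has a prescribed exponential family density. The second asserts that its posterior is given by the parametric updating rule, for discrete and continuous likelihoods alike.

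We treat both with one elementary identity, the generating function of a Poisson random variable. One application proves the existence theorem in full, under weaker hypotheses. Two more, with the parametric Bayes rule between them, give the posterior. The second theorem is false as printed, because it leaves the base measure unchanged. We give a counterexample and prove the corrected statement, in which the density is updated exactly as Finn and Kulis assert. No moment expansions, weak convergence, marking or thinning theorems, or Palm calculus are needed.
\end{abstract}

\section{Introduction}

Conjugacy for completely random measures was first established one model at a time. The best known case is the beta process, constructed by Hjort \cite{Hjort}, studied further by Kim \cite{Kim}, and paired with the Bernoulli process by Thibaux and Jordan \cite{TJ}. Finn and Kulis \cite{FK}, continuing \cite{FK15}, sought a single treatment of all positive exponential families. Their paper has two main results, an existence theorem (Theorem~1) and a conjugacy theorem (Theorem~2). Their arguments follow Hjort's, and pass through a triangular array, functional derivatives of the normalizing constant, series of moments, and weak convergence.

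Other general routes to the posterior are known. Broderick, Wilson and Jordan \cite{BWJ} use marking and thinning of Poisson processes, while James \cite{James} and Beraha, Camerlenghi and Ghilotti \cite{BCG} use Palm calculus. The same conditioning problem arises in target tracking. There Mahler \cite{Mahler} differentiates a joint generating functional, and Caron, Del~Moral, Doucet and Pace \cite{CDDP} reverse the observation kernel.

The observation behind this paper is that the posterior can be \emph{verified} by testing against products over the observed points. The product of two such expressions is another one, so both sides of the equation defining the conditional expectation are values of the same elementary formula. The verification is the single display \eqref{chain} below.

Our Theorem~\ref{exist} contains the existence theorem of \cite{FK}. Their conjugacy formula cannot be proved as printed (Proposition~\ref{false}), and Theorem~\ref{post} gives the true posterior in their model. The construction we use is the classical one for Poisson processes \cite{Kingman93}, and the shape of the posterior is that found in \cite{BWJ,James,CDDP}. What we contribute is the short proof and the correction.

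\section{Statistical Preliminaries}

This section proves the one identity we need, fixes notation, and recalls how a conditional expectation is identified.

\subsection{Completely random measures}

A random measure is completely random if it gives independent masses to disjoint sets \cite{Kingman67}. We build such measures from random points as follows.

Let $E$ be a measurable space, and let $\nu$ be a measure on $(0,\infty)\times E$ that is finite on each set $(0,t]\times E$. We denote the first coordinate by $z$. For $j\ge1$, let $\nu_j$ be the restriction of $\nu$ to $\{j-1<z\le j\}$ and let $a_j$ be its mass. Independently for each $j$ with $a_j>0$, draw a Poisson$(a_j)$ number of independent points with law $\nu_j/a_j$. We call the resulting list $(W_\lambda)$ a \emph{Poisson sample} from $\nu$. It has finitely many points in each set $\{z\le t\}$.

Call a measurable function $f$ \emph{local} if $f=1$ on $\{z>t\}$ for some $t$. For such $f$ define the finite product
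\[
\Pi f=\prod_\lambda f(W_\lambda),\qquad\text{and note that}\qquad \Pi f\cdot\Pi g=\Pi(fg).
\]

\begin{Lemma}\label{gen}
If $f$ is local, and is either nonnegative or bounded and complex valued, then
\[
\E[\Pi f]=\exp\int(f-1)\,d\nu .
\]
In the nonnegative case both sides may be $+\infty$.
\end{Lemma}

\begin{proof}
The product over the $j$th batch of points has expectation
\[
\sum_{r\ge0}e^{-a_j}\frac{a_j^r}{r!}\Big(\frac1{a_j}\int f\,d\nu_j\Big)^r=\exp\int(f-1)\,d\nu_j .
\]
The batches are independent, and only finitely many contribute.
\end{proof}

Taking $f=\exp(i\sum_r\theta_r1_{B_r})$, for disjoint sets $B_r$ bounded in $z$, shows that the numbers of points in these sets are independent and Poisson. A Poisson sample is therefore a Poisson process with intensity $\nu$.

\subsection{Exponential families}

We write an $l$-dimensional exponential family as
\[
P_\eta(ds)=\exp\big(\langle\eta,\mathbf T(s)\rangle-A(\eta)\big)\,\mu(ds),\qquad \eta\in\Xi .
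\]
Here $\mathbf T=(T_1,\dots,T_l)$ is the sufficient statistic and $\Xi$ is the natural parameter space. The carrier density $h$ is absorbed into $\mu$. It is also suppressed in the L\'evy measures of \cite{FK}, whose proof integrates $\exp(\langle\eta,\mathbf T(s)\rangle-A(\eta))\,ds$ as a probability law.

Let $Q(dy\mid s)$ be the law on $\R^n$ of $n$ independent observations from a likelihood with parameter $s$. The likelihood is \emph{parametrically conjugate} to the family if there is a measurable, $\Xi$-valued updating rule $\tau$ such that the prior $P_\eta$ has posterior $P_{\tau(\eta,y)}$. Writing $m_\eta$ for the marginal law of the observations, this means
\begin{equation}\label{bayes}
P_\eta(ds)\,Q(dy\mid s)=m_\eta(dy)\,P_{\tau(\eta,y)}(ds).
\end{equation}

\subsection{Conditional expectations}\label{cond}

Let $\mathcal M$ be a family of bounded real random variables that contains $1$ and is closed under products. The functional monotone class theorem \cite[I.21]{DM} says that a vector space of bounded random variables which contains $\mathcal M$, and is closed under bounded pointwise limits of sequences, contains every bounded $\sigma(\mathcal M)$-measurable variable.

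Let $V$ and $V'$ be integrable, with $V'$ measurable for $\sigma(\mathcal M)$. The bounded variables $G$ with $\E[VG]=\E[V'G]$ form a vector space closed under such limits. So to prove $\E[V\mid\sigma(\mathcal M)]=V'$, it suffices to check this equality for $G\in\mathcal M$.

\section{Direct construction of a L\'evy measure}

We first prove the existence theorem and then compare it with the original.

\subsection{The construction for exponential families}

Throughout, $A_0$ is a nondecreasing, right continuous real function on $[0,\infty)$, identified with its Lebesgue--Stieltjes measure, and $\int_0^t$ means $\int_{(0,t]}$. As in \cite{Hjort,FK}, a L\'evy process need not have stationary increments.

\begin{Theorem}\label{exist}
Let $\eta:(0,\infty)\to\Xi$ be measurable and let $1\le k\le l$. There is a process $T(t)$ with $T(0)=0$, independent increments and right continuous step paths such that, for all $t\ge0$ and $\theta\in\R$,
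\begin{equation}\label{levy}
\E[e^{-\theta T(t)}]=\exp\Big\{-\int(1-e^{-\theta T_k(s)})\,dL_t(s)\Big\}\in(0,\infty],
\end{equation}
where
\begin{equation}\label{Ls}
dL_t(s)=\Big\{\int_0^t\exp\big(\langle\eta(z),\mathbf T(s)\rangle-A(\eta(z))\big)\,dA_0(z)\Big\}\mu(ds).
\end{equation}
The paths are nondecreasing if $T_k\ge0$.

Suppose also that $\mu(ds)=h(s)\,ds$ and that $T_k$ has a differentiable inverse. Then the integral in \eqref{levy} equals $\int(1-e^{-\theta u})\,dL_t(u)$, where, with $U=\mathbf T(T_k^{-1}(u))$,
\begin{equation}\label{Lu}
dL_t(u)=\Big\{\int_0^t\exp\big(\langle\eta(z),U\rangle-A(\eta(z))\big)\,dA_0(z)\Big\}\,h(T_k^{-1}(u))\Big|\frac{dT_k^{-1}}{du}\Big|\,du .
\end{equation}
\end{Theorem}

\begin{proof}[Proof and construction]
The measure $dA_0(z)P_{\eta(z)}(ds)$ gives $\{z\le t\}$ the finite mass $A_0(t)-A_0(0)$. Take a Poisson sample $(Z_\lambda,S_\lambda)$ from it and put
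\begin{equation}\label{T}
T(t)=\sum_{\lambda:\,Z_\lambda\le t}T_k(S_\lambda).
\end{equation}
The sum is finite, which gives the path properties. Lemma~\ref{gen} with $f=\exp(-\theta1_{\{z\le t\}}T_k(s))$ is \eqref{levy}.

For disjoint bounded intervals $I_1,\dots,I_p$, take $f=\exp(i\sum_r\theta_r1_{I_r}(z)T_k(s))$. Then $f-1=\sum_r1_{I_r}(z)(e^{i\theta_rT_k(s)}-1)$. By the lemma the joint characteristic function of the increments factorizes, so they are independent.

Finally, \eqref{Lu} is the substitution $s=T_k^{-1}(u)$. The change of variables formula holds for every injective differentiable map \cite[Theorem~7.26]{Rudin}.
\end{proof}

\subsection{Comparison with the construction of Finn and Kulis}

When $h=1$ and $T_k$ is increasing, \eqref{Lu} and \eqref{Ls} are literally equations (3) and (4) of \cite{FK}. In general they make the carrier and the orientation explicit. We have not needed piecewise continuity or nonnegativity of $\eta$, nor the contraction condition on $\Xi$ (Condition~3 of \cite{FK}). Invertibility of $T_k$ serves only to write \eqref{Lu}.

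The triangular array of \cite{FK} does not converge to this process. Take $\eta$ constant, $T_k$ integrable and $dA_0(z)=dz$. Its partial sums are then $N^{-1}\sum_{i\le Nt}T_k(S_{N,i})$, with independent and identically distributed $S_{N,i}$, and their limit is deterministic by the law of large numbers. The discrepancy enters in equation (6) of \cite{FK}, where a scale factor appears in the $m$th moment to the first power instead of the $m$th. The existence statement is nevertheless true, as \eqref{T} shows.

\section{Formulae for the posterior parameters}

We review the available proofs, derive the posterior, and then examine the formula printed in \cite{FK}.

\subsection{Known results and proof techniques}

The shortest published argument we know is that of \cite[Theorem~3.1]{BWJ}. It marks the underlying Poisson process and thins it once for each possible observed value. Several observations are handled by iteration. It is given for a discrete likelihood and a product intensity with diffuse location measure, so it does not cover the setting of \cite{FK}.

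James \cite[Section~2]{James} allows continuous observations and inhomogeneous intensities. He writes down the joint likelihood and then applies two results of his Poisson partition calculus, an exponential change of measure and a Palm disintegration.

We borrow the joint generating functional from \cite{Mahler} and the reversal of the observation kernel from \cite{CDDP}. Here the reversal is just hypothesis \eqref{bayes}, and the functional is only evaluated, never differentiated. The proof treats all likelihoods and all $n$ at once, and uses no fact about point processes other than Lemma~\ref{gen}.

\subsection{Statement and proof of the conjugacy theorem}

The model is that of \cite[Section~4.2]{FK}. Given the points in \eqref{T}, draw independent vectors $X_\lambda\sim Q(\cdot\mid S_\lambda)$, and form the likelihood processes
\[
Y_i=\sum_\lambda X_{\lambda,i}\,\delta_{Z_\lambda},\qquad i=1,\dots,n .
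\]
When $T_k$ is invertible, the likelihood can equally be parametrized by the weight $T_k(S_\lambda)$. A point with $X_\lambda=0$ leaves no trace, so the data are the \emph{observed} points
\[
D=\sum_{\lambda:\,X_\lambda\ne0}\delta_{(Z_\lambda,X_\lambda)} .
\]

Write $Y(z)=(Y_1\{z\},\dots,Y_n\{z\})$. If $A_0$ is continuous, the $Z_\lambda$ are almost surely distinct. Then $D$ lists the pairs $(z,Y(z))$ with $Y(z)\ne0$, and conditioning on $D$ is conditioning on $Y_1,\dots,Y_n$. If $A_0$ has jumps, several points may share a location, and $D$ records them separately. The theorem covers this case too. Should only their sums be recorded, the tower property makes the posterior the average of the law below over $D$ given $Y_1,\dots,Y_n$.

Let $q(z)=m_{\eta(z)}(\{0\})$ be the probability that a point at $z$ goes unobserved. Where $q(z)=0$, the value of $\tau(\eta(z),0)$ is immaterial.

\begin{Theorem}\label{post}
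Let $T$ be the process \eqref{T}, and let the likelihood satisfy \eqref{bayes}. Given $D$, the process $T$ has the law of
\begin{equation}\label{rep}
T'(t)+\sum_{\lambda:\,X_\lambda\ne0,\ Z_\lambda\le t}T_k(S'_\lambda).
\end{equation}
Here $T'$ is the process of Theorem~\ref{exist} with parameter $\tau(\eta(z),0)$ and base measure $q\,dA_0$, each $S'_\lambda$ has law $P_{\tau(\eta(Z_\lambda),X_\lambda)}$, and all of these are independent given $D$. Moreover, with $\phi_\theta(z,y)=\int e^{-\theta T_k(s)}P_{\tau(\eta(z),y)}(ds)$,
\begin{equation}\label{lap}
\E[e^{-\theta T(t)}\mid D]=\exp\Big\{-\int_0^t\big(1-\phi_\theta(z,0)\big)q(z)\,dA_0(z)\Big\}\prod_{\lambda:\,X_\lambda\ne0,\ Z_\lambda\le t}\phi_\theta(Z_\lambda,X_\lambda).
\end{equation}
\end{Theorem}

\begin{proof}
Given the size of a batch, its triples $(Z_\lambda,S_\lambda,X_\lambda)$ are independent and identically distributed. By definition, then, the triples are a Poisson sample from
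\begin{equation}\label{nu}
\nu=dA_0(z)\,P_{\eta(z)}(ds)\,Q(dy\mid s)=dA_0(z)\,m_{\eta(z)}(dy)\,P_{\tau(\eta(z),y)}(ds),
\end{equation}
where the second form is \eqref{bayes}. Let $f(z,s)$ be bounded and local, and set
\[
C=\exp\int_{\{y=0\}}(f-1)\,d\nu,\qquad
\bar f(z,y)=\begin{cases}\int f(z,s)\,P_{\tau(\eta(z),y)}(ds),&y\ne0,\\ 1,&y=0.\end{cases}
\]

Let $g(z,y)$ be local, with values in $[0,1]$ and $g(z,0)=1$. Applying Lemma~\ref{gen} at each end,
\begin{equation}\label{chain}
\E[\Pi f\cdot\Pi g]=\exp\int(fg-1)\,d\nu=C\exp\int(\bar fg-1)\,d\nu=\E[C\,\Pi\bar f\cdot\Pi g].
\end{equation}
To check the middle equality, split the integrals. On $\{y=0\}$ we have $g=\bar f=1$, which accounts for $C$. On $\{y\ne0\}$, integrating out $s$ in the second form of \eqref{nu} turns $f$ into $\bar f$.

The variables $\Pi g$ are functions of $D$, include $1$, and are closed under products. They generate $\sigma(D)$, because $g=e^{-1_B}$ gives $\Pi g=e^{-D(B)}$ for any measurable $B\subset\{z\le t,\ y\ne0\}$. The variable $\Pi\bar f$ is also a function of $D$. Both $\Pi f$ and $\Pi\bar f$ are integrable, by Lemma~\ref{gen} for $|f|$ and $|\bar f|$. Hence, by Section~\ref{cond},
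\begin{equation}\label{key}
\E[\Pi f\mid D]=C\,\Pi\bar f .
\end{equation}

It remains to read off the result. On $\{y=0\}$ the measure $\nu$ is $q(z)\,dA_0(z)\,P_{\tau(\eta(z),0)}(ds)$, the measure from which $T'$ is built. Take $f=\exp(i\sum_r\theta_r1_{\{z\le t_r\}}T_k(s))$. Then $C$ is the joint characteristic function of the $T'(t_r)$, and $\Pi\bar f$ is that of the finite sums in \eqref{rep}. This proves \eqref{rep}. For \eqref{lap}, take $f=\exp(-\theta1_{\{z\le t\}}T_k(s))$. If this is unbounded, use $\min(f,M)$ and let $M\uparrow\infty$.
\end{proof}

Suppose $A_0$ is continuous, so that $Y(z)=0$ for $A_0$-almost every $z$. Then the L\'evy measure of \eqref{rep}, with the laws of its fixed atoms included, is
\begin{equation}\label{Lstar}
dL^*_t(s)=\Big\{\int_0^t\exp\Big(\big\langle\tau(\eta(z),Y(z)),\mathbf T(s)\big\rangle-A\big(\tau(\eta(z),Y(z))\big)\Big)\,dA^*(z)\Big\}\mu(ds),
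\end{equation}
where
\[
dA^*=q\,dA_0+\sum_{z:\,Y(z)\ne0}\delta_z .
\]
The version in the variable $u$ follows as in \eqref{Lu}. This is the posterior L\'evy measure of \cite{FK} with $A^*$ in place of $A_0$. As in \cite{Hjort}, each fixed atom enters the Laplace transform \eqref{lap} as a separate factor.

Admitting fixed atoms in the prior gives a family that is closed under sampling. Let $F\subset(0,\infty)$ have finitely many points in each $(0,t]$. Let $\mathcal P(\eta,A_0,F)$ be the prior obtained by adding to \eqref{T} one independent point $(z,S_z)$, with $S_z\sim P_{\eta(z)}$, for each $z\in F$. These points generate observations in the same way as the others.

\begin{Corollary}
If $A_0$ is continuous, the prior $\mathcal P(\eta,A_0,F)$ has posterior
\[
\mathcal P\big(\tau(\eta(\cdot),Y(\cdot)),\ q\,dA_0,\ F\cup\{z:Y(z)\ne0\}\big).
\]
\end{Corollary}

\begin{proof}
The Poisson sample almost surely avoids $F$. So the pairs $(S_z,Y(z))$, $z\in F$, are independent of one another and of the triples $(Z_\lambda,S_\lambda,X_\lambda)$. Apply \eqref{bayes} to each pair and Theorem~\ref{post} to the triples.
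\end{proof}

\subsection{Why the base measure must be updated}

Theorem~2 of \cite{FK} asserts that
\begin{equation}\label{printed}
\E[e^{-\theta T(t)}\mid Y_1,\dots,Y_n]=\exp\Big\{-\int(1-e^{-\theta T_k(s)})\,d\widetilde L_t(s)\Big\},
\end{equation}
where $\widetilde L_t$ is \eqref{Ls} with $\eta(z)$ replaced by $\tau(\eta(z),Y_1,\dots,Y_n)$ and with $A_0$ unchanged. However the data are fed into $\tau$, the measure $\widetilde L_t$ has total mass $a=A_0(t)-A_0(0)$.

\begin{Proposition}\label{false}
Let $T_k>0$, and let $H$ be the event that some $Y_i$ has an atom in $(0,t]$. If $\PP(H)>0$, then \eqref{printed} fails for all large $\theta$.
\end{Proposition}

\begin{proof}
The right side of \eqref{printed} is at least $e^{-a}$, so \eqref{printed} implies $\E[e^{-\theta T(t)}1_H]\ge e^{-a}\PP(H)$. But $T(t)>0$ on $H$, so the left side of this inequality tends to $0$ as $\theta\to\infty$.
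\end{proof}

Here is an instance meeting every hypothesis of \cite{FK}. Let $\mu$ be Lebesgue measure on $(0,1)$ and let $\mathbf T(s)=(\ln s,\ln(1-s),s)$, so that $\Xi=(-1,\infty)^2\times\R$. Take $k=3$, $\eta\equiv0$, $A_0(t)=1+t$, and one Bernoulli$(s)$ observation. Then $\tau(\eta,y)=\eta+(y,1-y,0)$ and $\PP(H)=1-e^{-t/2}>0$ for $t>0$.

Nor can \eqref{printed} be read as describing only the part of the posterior without fixed atoms. In this example that part is $T'$, whose L\'evy measure has mass $t/2$, whereas $\widetilde L_t$ has mass $t$.

\section{Examples}

We first recover the two classical conjugate pairs, and then treat the continuous likelihoods considered in \cite{FK}. Gamma laws are written with shape and rate.

\subsection{The beta and gamma processes}

These processes have improper L\'evy densities, but the same calculation applies. Cut the $\sigma$-finite intensity into countably many finite pieces, and draw one batch from each. Lemma~\ref{gen} then holds for $0\le f\le1$, by bounded convergence over the batches. For such $f$ every integrand in \eqref{chain} is nonpositive, so the integrals may still be split. Bayes' rule was used there only on $\{y\ne0\}$. Thus \eqref{key} holds whenever the weight has a proper posterior given $y\ne0$. The choice $f=\exp(-s\sum_r\theta_r1_{\{z\le t_r\}})$, with $\theta_r\ge0$, identifies the conditional law of the process with weights $s$.

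Let $B_0$ be diffuse and finite on each $(0,t]$, and write $|y|=y_1+\dots+y_n$. For the beta process with Bernoulli observations,
\[
\nu(dz,ds,\{y\})=c(z)\,s^{|y|-1}(1-s)^{c(z)+n-|y|-1}\,ds\,B_0(dz).
\]
So an observed atom has a Beta$(|y|,c(z)+n-|y|)$ weight, and the unobserved part has L\'evy density $c(z)s^{-1}(1-s)^{c(z)+n-1}$. This is the update of \cite{Hjort,Kim,TJ}.

For the gamma process with L\'evy density $s^{-1}e^{-bs}$ and Poisson observations,
\[
\nu(dz,ds,\{y\})=\frac{s^{|y|-1}e^{-(b+n)s}}{y_1!\cdots y_n!}\,ds\,B_0(dz).
\]
An observed weight is Gamma$(|y|,b+n)$, and the unobserved part has L\'evy density $s^{-1}e^{-(b+n)s}$, in agreement with \cite{BWJ,James}.

\subsection{Log-normal and Pareto likelihood processes}

Let $A_0$ be continuous, $P_{\eta(z)}=\mathrm{Gamma}(\alpha(z),\beta(z))$ and $T_k(s)=s$. A continuous likelihood has $q=0$. Every atom is then observed and $T'=0$, so only the weights remain uncertain. By Theorem~\ref{post} they are conditionally independent.

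If the observations are log-normal, with logarithms of mean $0$ and precision $s$, the weight at an observed location $z$ has law
\[
\mathrm{Gamma}\Big(\alpha(z)+\frac n2,\ \beta(z)+\frac12\sum_{i=1}^n(\ln Y_i\{z\})^2\Big).
\]
If they are Pareto, with shape $s$ and known scale $x_m>0$, it has law
\[
\mathrm{Gamma}\Big(\alpha(z)+n,\ \beta(z)+\sum_{i=1}^n\ln\frac{Y_i\{z\}}{x_m}\Big).
\]

\section{Conclusion and future work}

The priors of Finn and Kulis are finite Poisson sums on bounded intervals, and their existence and their posterior both follow from Lemma~\ref{gen}. The parametric rule $\tau$ passes unchanged to the L\'evy density. The base measure is multiplied by the probability of going unobserved and gains a unit atom at each observed location.

The exponential family entered the argument only through \eqref{bayes}, so the proof applies to any conjugate family. It would be interesting to know whether testing against products also shortens the posterior analysis of the non-Poisson priors in \cite{BCG}.

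\end{document}
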